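\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rk}{rk}
\newcommand{\step}[1]{\par\medskip\noindent\emph{Step #1}:}

\title{A short proof of the quasi feedback forms\\ for differential-algebraic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
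Berger, Ilchmann and Trenn showed that bases and a feedback adapted to the augmented Wong
sequences put any real linear time-invariant differential-algebraic system into quasi
proportional feedback form. We give a short, self-contained proof of this theorem, valid for
every admissible choice of the transformations. It rests on two subspace identities for the
Wong limits which remain true when $A$ is replaced by $\lambda E-A$. The rank conditions on the
diagonal pencils follow directly from these identities, so no Kronecker or quasi-Kronecker form
is needed. The quasi proportional and derivative feedback form is obtained as a consequence.

\medskip\noindent
\emph{Keywords:} differential-algebraic systems, feedback forms, Wong sequences, Hautus test.
\end{abstract}

%=====================================================================
\section{Introduction}
%=====================================================================

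Let $\Sigma_{\ell,n,m}$ be the set of triples $[E,A,B]$ with $E,A\in\R^{\ell\times n}$ and
$B\in\R^{\ell\times m}$. Each triple describes a differential-algebraic control system
\begin{equation}\label{eq:EAB}
   E\dot x(t)=Ax(t)+Bu(t).
\end{equation}
We make no regularity or rank assumptions, and any dimension or block size may be zero.

Loiseau, \"Oz\c{c}aldiran, Malabre and Karcanias~\cite{LOMK91} found canonical forms
of~\eqref{eq:EAB} under proportional (P) and under proportional and derivative (PD) feedback.
Chen and Respondek~\cite{CR21} derive the first of these from the Morse form of an associated
ordinary system. Berger, Ilchmann and Trenn~\cite{BIT21} introduced a coarser, block triangular
form, the \emph{quasi} P-feedback form. Their main theorem \cite[Thm.~3.12]{BIT21} states that
every choice of bases and feedback adapted to the augmented Wong sequences produces this form.
Its closest predecessors are the quasi-Kronecker form~\cite{BT12} and the Kalman controllability
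decomposition~\cite{BT14} of Berger and Trenn.

The only proof of this theorem known to us is the original one. Its main difficulty is the
Hautus condition, which requires the first diagonal block $[\lambda E_{11}-A_{11},B_{11}]$ to
have full row rank for all $\lambda\in\C$. In~\cite{BIT21} the Wong limits of that block are
computed and lifted to an augmented pencil, and the rank condition is then taken from the theory
of the quasi-Kronecker form. We show that all of this can be avoided: the equation
$(\lambda E_{11}-A_{11})x+B_{11}v=y$ can be solved directly from the Wong limits of the given
system. The proof uses only elementary linear algebra.

Section~\ref{sec:Wong} contains the one lemma that we need. In Section~\ref{sec:P} we prove the
theorem on the quasi P-feedback form and compare the argument with the original one. In
Section~\ref{sec:PD} we deduce the quasi PD-feedback form \cite[Thm.~4.12]{BIT21}. The separate
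results of~\cite{BIT21} on decoupling and uniqueness are neither used nor reproved.

%=====================================================================
\section{Augmented Wong sequences}\label{sec:Wong}
%=====================================================================

The following sequences are named after Wong~\cite{Wong74}; their history for control systems is
surveyed in~\cite{BR13}. For a matrix $M$ and a subspace $\cY$, the symbol $M^{-1}\cY$ stands for
the preimage $\{x\mid Mx\in\cY\}$.

\begin{Definition}[Augmented Wong sequences]\label{def:Wong}
The \emph{augmented Wong sequences} of $[E,A,B]\in\Sigma_{\ell,n,m}$ are given by
\[
\begin{aligned}
   \cV^0&:=\R^n,  &\qquad \cV^{i+1}&:=A^{-1}(E\cV^i+\im B),\\
   \cW^0&:=\{0\}, &\qquad \cW^{i+1}&:=E^{-1}(A\cW^i+\im B).
\end{aligned}
\]
Their \emph{limits} are $\cV^*:=\bigcap_i\cV^i$ and $\cW^*:=\bigcup_i\cW^i$, and we abbreviate
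\[
   \cP:=E\cV^*,\qquad \cQ:=A\cW^*+\im B.
\]
\end{Definition}

Both recursions preserve inclusions. Hence $(\cV^i)$ decreases, $(\cW^i)$ increases, and both
are eventually constant. This gives
\begin{equation}\label{eq:fix}
   \cV^*=A^{-1}(\cP+\im B),\qquad \cW^*=E^{-1}\cQ .
\end{equation}

Whenever a complex number $\lambda$ occurs, real subspaces are understood to be replaced by their
complex spans. This operation commutes with sums, with intersections, and with images and
preimages under real matrices, so all relations between our subspaces persist.

The next lemma says that $A$ may be replaced by $\lambda E-A$ in the formulas for $\cV^*$
and~$\cQ$. Independence of such a shift is a familiar phenomenon. For regular pencils, the Wong
sequences are the images and kernels of the powers of $(A-\lambda E)^{-1}E$, for any $\lambda$
outside the spectrum~\cite{BIT12}; a related fact on linear relations is stated in
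\cite[Sec.~2.3]{BSTW22}. The induction for part~(a) already appears in Step~4 of the proof of
\cite[Thm.~3.12]{BIT21}. Our simplification comes from combining it with part~(b).

\begin{Lemma}[Shift invariance]\label{lem:shift}
For $[E,A,B]\in\Sigma_{\ell,n,m}$ and every $\lambda\in\C$,
\[
   \text{\rm(a)}\quad \cV^*=(\lambda E-A)^{-1}(\cP+\im B),\qquad\qquad
   \text{\rm(b)}\quad \cQ=(\lambda E-A)\cW^*+\im B .
\]
\end{Lemma}

\begin{proof}
The inclusions ``$\subseteq$'' in (a) and ``$\supseteq$'' in (b) hold because
$A\cV^*\subseteq\cP+\im B$ and $E\cW^*\subseteq\cQ$ by~\eqref{eq:fix}. For the other two we write
$A=\lambda E-(\lambda E-A)$ and use induction on~$i$, the case $i=0$ being trivial.

(a) Let $(\lambda E-A)x\in E\cV^*+\im B$. If $x\in\cV^i$, then $Ax\in E\cV^i+\im B$, that is,
$x\in\cV^{i+1}$. Hence $x\in\cV^*$.

(b) Let $\cZ$ be the right-hand side. If $A\cW^i\subseteq\cZ$, then
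$E\cW^{i+1}\subseteq A\cW^i+\im B\subseteq\cZ$, and so
$A\cW^{i+1}\subseteq E\cW^{i+1}+(\lambda E-A)\cW^*\subseteq\cZ$. Hence $\cQ\subseteq\cZ$.
\end{proof}

%=====================================================================
\section{P-feedback forms}\label{sec:P}
%=====================================================================

\subsection{P-feedback equivalence}

Substitute $x=Tz$ and $u=F_Pz+Vv$ in~\eqref{eq:EAB} and multiply from the left by $S$, where
$S,T,V$ are real invertible matrices and $F_P\in\R^{m\times n}$. The resulting system
\[
   [SET,\ S(AT+BF_P),\ SBV]
\]
is called \emph{P-feedback equivalent} to $[E,A,B]$.

\subsection{Quasi P-feedback form (QPFF)}

\begin{Definition}[{\cite[Def.~3.8]{BIT21}}]\label{def:QPFF}
A \emph{quasi P-feedback form} (QPFF) is a system
\begin{equation}\label{eq:QPFF}
   \left[
   \begin{bmatrix}E_{11}&E_{12}&E_{13}\\0&E_{22}&E_{23}\\0&0&E_{33}\end{bmatrix},
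   \begin{bmatrix}A_{11}&A_{12}&A_{13}\\0&A_{22}&A_{23}\\0&0&A_{33}\end{bmatrix},
   \begin{bmatrix}B_{11}&0&B_{13}\\0&0&0\\0&0&B_{33}\end{bmatrix}
   \right]
\end{equation}
with blocks $E_{ij},A_{ij}\in\R^{\ell_i\times n_j}$ and $B_{ij}\in\R^{\ell_i\times m_j}$ such that
\begin{enumerate}
\item[(i)] $\rk E_{11}=\rk_\C[\lambda E_{11}-A_{11},B_{11}]=\ell_1$ for all $\lambda\in\C$ and
   $\rk B_{11}=m_1$; moreover $\ell_1<n_1+m_1$, unless $\ell_1=n_1=m_1=0$;
\item[(ii)] $\ell_2=n_2$ and $E_{22}$ is invertible;
\item[(iii)] $\rk_\C[\lambda E_{33}-A_{33},B_{33}]=n_3+m_3$ for all $\lambda\in\C$.
\end{enumerate}
\end{Definition}

\begin{Remark}\label{rem:empty}
The three diagonal blocks are a completely controllable system, an uncontrollable ordinary
differential equation, and a system whose only solution is zero; see \cite[Rem.~3.9]{BIT21}. The
exception in~(i) allows the first block to be absent, as it must be for $\dot x=0$. This
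convention is tacit in~\cite{BIT21}, where it is used in Example~3.14.
\end{Remark}

\begin{Theorem}[{Quasi P-feedback form, \cite[Thm.~3.12]{BIT21}}]\label{thm:QPFF}
For every $[E,A,B]\in\Sigma_{\ell,n,m}$ there are real invertible matrices
\[
   T=[U_T,R_T,O_T],\qquad S^{-1}=[U_S,R_S,O_S],\qquad V=[V_1,V_2,V_3],
\]
whose block columns have widths $n_j$, $\ell_j$ and $m_j$ $(j=1,2,3)$ respectively, and a matrix
$F_P=[F_1,F_2,0]\in\R^{m\times n}$ with $F_j\in\R^{m\times n_j}$, such that
\begin{subequations}\label{eq:choice}
\begin{gather}
   \im U_T=\cV^*\cap\cW^*,\qquad \im[U_T,R_T]=\cV^*,\label{eq:T}\\
   \im U_S=\cP\cap\cQ,\qquad \im[U_S,R_S]=\cP,\label{eq:S}\\
   \im B\subseteq\im[U_S,O_S],\label{eq:O}\\
   [0,I_{\ell_2+\ell_3}]S(AU_T+BF_1)=0,\qquad [0,0,I_{\ell_3}]S(AR_T+BF_2)=0,\label{eq:F}\\
   \im V_2=\ker B,\qquad \im[V_1,V_2]=\ker\big([0,0,I_{\ell_3}]SB\big).\label{eq:V}
\end{gather}
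\end{subequations}
For every choice satisfying~\eqref{eq:choice}, the system $[SET,S(AT+BF_P),SBV]$ is a QPFF.
\end{Theorem}

\begin{proof}
\emph{Step 1}: We show that \eqref{eq:choice} can be satisfied.

Conditions \eqref{eq:T}, \eqref{eq:S} and, once $S$ is fixed, \eqref{eq:V} only ask for bases
adapted to nested subspaces. For \eqref{eq:O}, note that $\im B\subseteq\cQ$ gives
$\cP\cap\im B\subseteq\im U_S$. So it suffices to take a complement of $\cP\cap\im B$ in $\im B$
and enlarge it to a complement $\im O_S$ of $\cP$ in $\R^\ell$. Finally, by~\eqref{eq:fix} each
$x\in\cV^*$ admits some $u\in\R^m$ with $Ax+Bu\in\cP$, and if also $x\in\cW^*$, then
$Ax+Bu\in\cP\cap\cQ$. Applied to the columns of $U_T$ and $R_T$, this yields the columns of
matrices $F_1$ and $F_2$ with~\eqref{eq:F}.

From now on, fix any choice satisfying~\eqref{eq:choice}.

\step{2} We show the block structure \eqref{eq:QPFF} and the conditions on $E_{11}$, $E_{22}$,
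$B_{11}$, $B_{33}$.

The matrix $E$ maps $\cV^*$ onto $\cP$. Since $\cW^*=E^{-1}\cQ$, the preimage of $\cP\cap\cQ$
under this surjection is $\cV^*\cap\cW^*$. Therefore
\begin{equation}\label{eq:onto}
   E(\cV^*\cap\cW^*)=\cP\cap\cQ,
\end{equation}
and $E$ induces an isomorphism $\cV^*/(\cV^*\cap\cW^*)\to\cP/(\cP\cap\cQ)$. In the bases
\eqref{eq:T} and \eqref{eq:S}, this says that $SET$ is block upper triangular, that
$\rk E_{11}=\ell_1$, and that (ii) holds.

The zero blocks of $S(AT+BF_P)$ are prescribed by~\eqref{eq:F}, and those of $SBV$ by
\eqref{eq:O} and~\eqref{eq:V}. By~\eqref{eq:V} and invertibility of $V$, the matrices
$U_SB_{11}=BV_1$ and $B_{33}=[0,0,I_{\ell_3}]SBV_3$ are injective. In particular,
$\rk B_{11}=m_1$.

\step{3} We complete the proof of (i).

Let $\lambda\in\C$ and $y\in\C^{\ell_1}$. Since $U_Sy\in\cQ$, Lemma~\ref{lem:shift}\,(b) provides
$w\in\cW^*$ and $u\in\C^m$ with
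\begin{equation}\label{eq:solve}
   U_Sy=(\lambda E-A)w+Bu .
\end{equation}
Since also $U_Sy\in\cP$, Lemma~\ref{lem:shift}\,(a) gives $w\in\cV^*$. Thus $w=U_Tx$ for some
$x\in\C^{n_1}$. Write $u+F_1x=V_1v_1+V_2v_2+V_3v_3$ and multiply \eqref{eq:solve} by $S$. The
first and third block rows read
\[
   y=(\lambda E_{11}-A_{11})x+B_{11}v_1+B_{13}v_3,\qquad 0=B_{33}v_3 .
\]
Hence $v_3=0$, and $[\lambda E_{11}-A_{11},B_{11}]$ is surjective.

We have $\ell_1=\rk E_{11}\le n_1$. So if $\ell_1<n_1+m_1$ fails, then $m_1=0$ and $E_{11}$ is
square and invertible. By the surjectivity just proved, $E_{11}^{-1}A_{11}$ then has no complex
eigenvalue, which forces $\ell_1=n_1=0$.

\step{4} We show (iii).

Let $\lambda\in\C$, $x\in\C^{n_3}$ and $v\in\C^{m_3}$ satisfy
$(\lambda E_{33}-A_{33})x+B_{33}v=0$. This means that the third block of
$S\big((\lambda E-A)O_Tx+BV_3v\big)$ vanishes, that is,
\[
   (\lambda E-A)O_Tx+BV_3v\in\im[U_S,R_S]=\cP .
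\]
Lemma~\ref{lem:shift}\,(a) gives $O_Tx\in\cV^*=\im[U_T,R_T]$, so $x=0$. Then $B_{33}v=0$, and
hence $v=0$.
\end{proof}

\begin{Remark}[Comparison with the original proof]
The transformations \eqref{eq:choice} and the identity \eqref{eq:onto} are taken
from~\cite{BIT21}. Our Step~1, the treatment of $SBV$, and Step~4 are condensed versions of
arguments given there. The essential change is Step~3. Together with
Lemma~\ref{lem:shift}\,(b), it makes the following ingredients of the original proof unnecessary
(the numbers refer to~\cite{BIT21}):
\begin{itemize}
\item the transformation rule for the Wong sequences under feedback (Lemma~3.3) and the subspace
   identities~(2.4);
\item the computation of both Wong limits of $[E_{11},A_{11},B_{11}]$ by following chains of
   vectors (Step~2b);
\item the passage to the Wong limits of the pencil $s[E_{11},0]-[A_{11},B_{11}]$
   (Proposition~2.2\,(c) and Step~2c);
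\item the appeal to the quasi-Kronecker form of~\cite{BT12} (Step~2d).
\end{itemize}
In addition, the isomorphism of quotients in our Step~2 replaces Steps~3a--3c of the original.
\end{Remark}

%=====================================================================
\section{PD-feedback forms}\label{sec:PD}
%=====================================================================

\subsection{PD-feedback equivalence}

If the feedback may also involve the derivative of the state, say $u=F_Pz-F_D\dot z+Vv$ with
$F_D\in\R^{m\times n}$, then \eqref{eq:EAB} turns into the \emph{PD-feedback equivalent} system
\[
   [S(ET+BF_D),\ S(AT+BF_P),\ SBV].
\]
The corresponding quasi form follows from the case $m=0$ of Theorem~\ref{thm:QPFF}, applied to
the equations modulo $\im B$. The same reduction is used for the canonical PD-feedback form
in~\cite{LOMK91}; see the discussion before \cite[Thm.~4.6]{BIT21}.

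\subsection{Quasi PD-feedback form (QPDFF)}

\begin{Definition}[{\cite[Def.~4.9]{BIT21}}]
A \emph{quasi PD-feedback form} (QPDFF) is a system
\[
   \left[\begin{bmatrix}\widetilde E\\0\end{bmatrix},
         \begin{bmatrix}\widetilde A\\0\end{bmatrix},
         \begin{bmatrix}0&0\\0&\widehat B\end{bmatrix}\right]
\]
in which $\widehat B$ is square and invertible and the pair $\widetilde E,\widetilde A$ is a QPFF
without inputs, that is, it satisfies Definition~\ref{def:QPFF} with $m_1=m_2=m_3=0$. As in
Remark~\ref{rem:empty}, the first diagonal block may be absent.
\end{Definition}

\begin{Theorem}[{Quasi PD-feedback form, \cite[Thm.~4.12]{BIT21}}]\label{thm:QPDFF}
Let $[E,A,B]\in\Sigma_{\ell,n,m}$ and $r=\rk B$. Take any real invertible matrices
$T=[U_T,R_T,O_T]$, $S^{-1}=[U_S,R_S,O_S,Q_S]$ and $V=[V_1,V_2]$ which satisfy~\eqref{eq:T} and
\[
\begin{aligned}
   \im Q_S&=\im B, &\qquad \im[U_S,Q_S]&=E(\cV^*\cap\cW^*)+\im B,\\
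   \im V_1&=\ker B,&\qquad \im[U_S,R_S,Q_S]&=E\cV^*+\im B .
\end{aligned}
\]
Then there are $F_P,F_D\in\R^{m\times n}$ with
$[0,I_r]S(ET+BF_D)=[0,I_r]S(AT+BF_P)=0$, and for all such $F_P,F_D$ the system
$[S(ET+BF_D),S(AT+BF_P),SBV]$ is a QPDFF.
\end{Theorem}

\begin{proof}
Let $N$ consist of the first $\ell-r$ rows of $S$, and $M$ of the last $r$ rows. Then
$\ker N=\im B$, $N[U_S,R_S,O_S]=I$ and $MQ_S=I$. So $MB$ is surjective with kernel $\ker B$.
Hence $F_P$ and $F_D$ exist, $\widehat B:=MBV_2$ is invertible, and the transformed system is
\[
   \left[\begin{bmatrix}NET\\0\end{bmatrix},
         \begin{bmatrix}NAT\\0\end{bmatrix},
         \begin{bmatrix}0&0\\0&\widehat B\end{bmatrix}\right].
\]
For a subspace $\cY\subseteq\R^\ell$, we have $y\in\cY+\im B$ exactly when $Ny\in N\cY$.
Therefore the input-free system given by $NE$ and $NA$ has the same sequences $(\cV^i)$ and
$(\cW^i)$ as $[E,A,B]$. Denote its spaces $\cP,\cQ$ by $\cP',\cQ'$. Using \eqref{eq:onto} for this
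system, we find
\[
   \cP'\cap\cQ'=NE(\cV^*\cap\cW^*)=\im NU_S,\qquad \cP'=NE\cV^*=\im[NU_S,NR_S].
\]
Thus $T$ and the left transformation $[NU_S,NR_S,NO_S]^{-1}=I$ satisfy \eqref{eq:T} and
\eqref{eq:S} for the input-free system. Conditions \eqref{eq:O} and \eqref{eq:V} are void. Condition
\eqref{eq:F} holds as well, since Step~1 shows that it is solvable and the only feedback is the
empty matrix. By Theorem~\ref{thm:QPFF}, the pair $NET,NAT$ is a QPFF without inputs.
\end{proof}

%=====================================================================
\section{Conclusion}
%=====================================================================

The quasi P-feedback form is a coordinate expression of four identities:
\[
   E\cV^*=\cP,\qquad E^{-1}\cQ=\cW^*,\qquad
   (\lambda E-A)^{-1}(\cP+\im B)=\cV^*,\qquad (\lambda E-A)\cW^*+\im B=\cQ .
\]
The first two give the conditions on $E_{11}$ and $E_{22}$, and the last two give the rank
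conditions at every $\lambda\in\C$. Both quasi feedback forms can therefore be established without
any prior structure theory of matrix pencils.

\end{document}
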